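\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{A SHORT MEAN-SQUARE ANALYSIS OF THE NATURAL KLMS ALGORITHM
BY ONE MATRIX INEQUALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the mean-square stability theorem of
Takizawa, Yukawa and Richard for the Natural KLMS algorithm, together with
their steady-state formula. With a constant appended to the weight error, the
correlation matrix evolves under an order-preserving linear map. On
block-diagonal matrices, iterating this map produces a geometric series. One
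inequality at time zero reduces every initial condition to that case. The
proof makes no approximation, evaluates no cross term, and does not use the
mean weight error model. It also dispenses with the separate step-size
hypothesis of the original theorem.
\end{abstract}

\section{Introduction}

The natural kernel least mean square (Natural KLMS) algorithm performs
stochastic gradient descent in the subspace of a reproducing kernel Hilbert
space (RKHS) spanned by a dictionary. Takizawa, Yukawa and Richard \cite{TYR}
analyzed it for a fixed dictionary. Their main result says that the algorithm
is mean-square stable when the step size lies in the range of mean stability
and a certain matrix $K$ has spectral radius below one. It also expresses the
steady-state mean squared error (MSE) through $(I-K)^{-1}$
\cite[Theorems 2 and 3]{TYR}. The proof starts from an approximate recursion
for the weight-error correlation matrix, whose derivation is referred to
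\cite{Parreira,Chen}. That recursion omits the cross terms between the weight
error and the optimal residual. These terms contain the correlation of the
residual with cubic functions of the kernelized input, which need not vanish
when the unknown system lies outside the dictionary subspace.

Earlier work treats such cross terms in three ways.
(i) The classical analyses remove them by taking the residual independent of
the input (e.g., \cite{AS}). Only a geometric series is then left to sum. We
do not claim to shorten that step.
(ii) The state-space approach keeps them, and gives the shortest exact proof
known to us. It derives recursions for the mean and for the correlation
matrix, computes the matrix that couples them, and finds the spectrum of the
resulting block-triangular system. See Hu and Syed \cite[Theorem 1]{HS} and
Cai et al.\ \cite[Proposition C.3]{Cai}. Mean stability must then be either
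assumed or deduced from a further lemma, for which \cite{HS} cites
\cite{CFM}.
(iii) The bias--variance approach \cite{BM,DB,Jain} runs two auxiliary filters,
one without residual and one started at the optimum. It analyzes them
separately and recombines them by the Cauchy--Schwarz inequality, using
independent samples throughout.

In this paper, the cross terms are disposed of by one inequality for the
\emph{initial} correlation matrix. This replaces the mean recursion, the
coupling matrix, the block spectrum and the further lemma of (ii). It needs
none of the auxiliary filters of (iii), so it works directly under the
independence assumption of \cite{TYR}, which concerns the actual weight error
only. The tools are old. Appending a constant coordinate is a standard device,
and order preservation of second-moment maps is used in \cite{CFM,Jain}. Our
inequality is a matrix counterpart of the Cauchy--Schwarz step in (iii), and
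the absence of cross terms for a centered start is noted in \cite{Jain}. The
contribution is the shorter route obtained by combining them.

\section{Preliminaries}

We use the model of \cite{TYR}. Let $\mathcal H$ be the RKHS of the Gaussian
kernel $\kappa(u,u'):=\exp(-\|u-u'\|^2/(2\sigma^2))$ on
$\mathcal U\subset\mathbb R^L$. A system $\psi\in\mathcal H$ is observed
through
\[
d_n=\psi(u_n)+\nu_n,\qquad n\ge0 .
\]
The inputs $u_n$ are i.i.d. The noise $\nu_n$ has zero mean and finite
variance, and is uncorrelated with the other signals. The law of $(u_n,d_n)$
does not depend on $n$.

Fix a linearly independent dictionary $\{\kappa(\cdot,c_j)\}_{j=1}^r$, with
span $\mathcal M$ and Gram matrix $G:=[\kappa(c_i,c_j)]_{i,j}$. The kernelized
input $\boldsymbol\kappa_n:=[\kappa(u_n,c_1),\dots,\kappa(u_n,c_r)]\T$ is
bounded. As in \cite{TYR}, we take
$E(\boldsymbol\kappa_n\boldsymbol\kappa_n\T)$ to be positive definite. This is
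automatic for inputs of full support, such as nondegenerate Gaussian inputs,
because a nonzero element of $\mathcal M$ is continuous and so cannot vanish
almost surely.

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive
semidefinite. The vector $\vect X$ stacks the columns of $X$. A square matrix
is \emph{stable} if its spectral radius is less than one. We use the standard
fact that a stable $K$ satisfies $K^n\to0$ and
$\sum_{k\ge0}K^k=(I-K)^{-1}$.

\section{The Natural KLMS algorithm}

With step size $\eta>0$, the algorithm updates its coefficient vector by
\[
\alpha_{n+1}=\alpha_n+\eta e_nG^{-1}\boldsymbol\kappa_n,\qquad
e_n:=d_n-\boldsymbol\kappa_n\T\alpha_n .
\]
The initial vector $\alpha_0$ is arbitrary. It may be random if it is square
integrable and independent of the data. We work in the coordinates of
\cite{TYR}, with the tildes dropped:
\[
x_n:=G^{-1/2}\boldsymbol\kappa_n,\quad R:=E(x_nx_n\T),\quad
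w^*:=R^{-1}E(d_nx_n),\quad v_n:=G^{1/2}\alpha_n-w^* .
\]
The optimal residual is $e_n^*:=d_n-x_n\T w^*$, and
$J_{\min}:=E((e_n^*)^2)$. Since $e_n=e_n^*-x_n\T v_n$, the update reads
\begin{equation}\label{eq:v}
v_{n+1}=A_nv_n+b_n,\qquad A_n:=I-\eta x_nx_n\T,\qquad b_n:=\eta e_n^*x_n .
\end{equation}
The definition of $w^*$ gives $E(b_n)=0$.

Put $m_n:=E(v_n)$ and $C_n:=E(v_nv_n\T)$. The algorithm is \emph{stable in the
mean} if $m_n\to0$, and \emph{mean-square stable} if $C_n$ has a finite limit,
in both cases for every initial condition. In the second case,
$E(v_n\T Fv_n)=\tr(FC_n)$ is bounded and convergent for every weight matrix
$F$.

\section{Performance analysis}

\subsection{Key idea and assumptions}

Only two properties of the dependence between $v_n$ and the current sample
are used. The first is the conditioned modified independence assumption (CMIA)
of \cite{Chen,TYR}, written in the present coordinates.

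\begin{assumption}[CMIA]\label{as:1}
The matrix $x_nx_n\T$ and the vector $v_n$ are independent.
\end{assumption}

\begin{assumption}\label{as:2}
For every polynomial $f$, the variable $d_nf(x_n)$ is uncorrelated with $v_n$.
\end{assumption}

Both hold when the pairs $(u_n,d_n)$ are i.i.d., and both are in force from
now on. Assumption~\ref{as:2} spells out what the data model of \cite{TYR}
already provides. For the part $\nu_nf(x_n)$, it is the hypothesis that the
noise is uncorrelated with the other signals. For the part $\psi(u_n)f(x_n)$,
observe that $v_n$ is a function of $v_0$ and the past inputs, plus past noise
samples multiplied by bounded functions of the past inputs. The first summand
is independent of $u_n$. The others are uncorrelated with any bounded function
of $u_n$, by the same hypothesis on the noise.

The key idea is to follow the correlation matrix of $z_n:=[v_n\T,1]\T$. Set
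\[
Z_n:=E(z_nz_n\T)=\begin{bmatrix}C_n&m_n\\ m_n\T&1\end{bmatrix},\qquad
B_n:=\begin{bmatrix}A_n&b_n\\0&1\end{bmatrix},
\]
so that $z_{n+1}=B_nz_n$. For a deterministic matrix $Z$, let
$\cL(Z):=E(B_nZB_n\T)$. The map $\cL$ is linear, does not depend on $n$, and
preserves $\preceq$. Moreover,
\begin{equation}\label{eq:Z}
Z_{n+1}=\cL(Z_n).
\end{equation}
Indeed, each entry of $B_nz_nz_n\T B_n\T$ is a polynomial of degree at most
two in $v_n$. Its quadratic coefficients are polynomials in the entries of
$x_nx_n\T$. Its linear coefficients are sums of such polynomials and terms
$d_nf(x_n)$. By the two assumptions, each coefficient can be averaged
separately from the monomial in $v_n$ that it multiplies.

\subsection{Mean weight error analysis}

For completeness, we first recover \cite[Theorem 1]{TYR}. It is not used in
the mean-square analysis.

\begin{theorem}[Stability in the mean]
If $0<\eta<2/\lambda_{\max}(R)$, then $m_n\to0$ for every initial condition.
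\end{theorem}

\begin{proof}
By \eqref{eq:v} and CMIA, $m_{n+1}=(I-\eta R)m_n$. All eigenvalues of
$I-\eta R$ lie in $(-1,1)$.
\end{proof}

\subsection{Mean-square error analysis}

The vector $e_n^*x_n=d_nx_n-x_nx_n\T w^*$ has zero mean and is uncorrelated
with $v_n$. Hence $e_n=e_n^*-x_n\T v_n$ and CMIA give
\begin{equation}\label{eq:mse}
E(e_n^2)=J_{\min}+\tr(RC_n).
\end{equation}
Let $Q:=E((e_n^*)^2x_nx_n\T)$ and $\cK(C):=E(A_nCA_n)$. Then
$\vect\cK(C)=K\vect C$, where
\[
K:=E(A_n\otimes A_n)
=I-\eta(I\otimes R+R\otimes I)+\eta^2E\big((x_nx_n\T)\otimes(x_nx_n\T)\big).
\]
The last expectation has the entry $E(x_{n,i}x_{n,j}x_{n,p}x_{n,q})$ in
position $(i+(j-1)r,\,p+(q-1)r)$, so this is the matrix $K$ of \cite{TYR}.

Because $E(b_n)=0$, the map $\cL$ sends block-diagonal matrices to
block-diagonal matrices:
\begin{equation}\label{eq:diag}
\cL(\diag(C,t))
=E\begin{bmatrix}A_nCA_n+t\,b_nb_n\T&t\,b_n\\ t\,b_n\T&t\end{bmatrix}
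=\diag\big(\cK(C)+t\eta^2Q,\;t\big).
\end{equation}
Iterating gives
\begin{equation}\label{eq:iter}
\cL^n(\diag(C,t))=\diag\big(\cK^n(C)+tS_n,\;t\big),\qquad
S_n:=\eta^2\sum_{k=0}^{n-1}\cK^k(Q).
\end{equation}
We never need to evaluate $\cL$ on any other matrix.

\begin{theorem}[Mean-square stability]\label{th:ms}
If $K$ is stable, then for every initial condition $m_n\to0$ and
$C_n\to C_\infty:=\eta^2\sum_{k\ge0}\cK^k(Q)$.
\end{theorem}

\begin{proof}
For every $\varepsilon>0$ and both signs,
\[
\pm\big(Z_0-\diag(C_0,1)\big)\preceq
\diag\big(\varepsilon^{-1}m_0m_0\T,\;\varepsilon\big),
\]
since the right side minus the left side is $\varepsilon^{-1}gg\T$ with
$g=[m_0\T,\mp\varepsilon]\T$. Apply $\cL^n$ and use \eqref{eq:Z} and
\eqref{eq:iter}:
\begin{equation}\label{eq:key}
\pm\big(Z_n-\diag(\cK^n(C_0)+S_n,\,1)\big)\preceq
\diag\big(\varepsilon^{-1}\cK^n(m_0m_0\T)+\varepsilon S_n,\;\varepsilon\big).
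\end{equation}
As $K$ is stable, $\cK^n\to0$ and $S_n\to C_\infty$. Thus, with
$Z_\infty:=\diag(C_\infty,1)$,
\[
\limsup_{n\to\infty}\big|y\T(Z_n-Z_\infty)y\big|\le\varepsilon\,y\T Z_\infty y
\qquad\text{for all }y\in\mathbb R^{r+1}.
\]
Since $\varepsilon$ is arbitrary and the matrices are symmetric,
$Z_n\to Z_\infty$.
\end{proof}

\begin{theorem}[MSE in the steady state]\label{th:ss}
Suppose that $m_n\to0$, that $C_n$ has a limit $C_\infty$, and that $I-K$ is
invertible. All three hold if $K$ is stable. Then
\begin{equation}\label{eq:ss}
\lim_{n\to\infty}E(e_n^2)=J_{\min}+\tr(RC_\infty),\qquad
\vect C_\infty=\eta^2(I-K)^{-1}\vect Q .
\end{equation}
In particular, if $(e_n^*)^2$ is uncorrelated with $x_nx_n\T$, then
\begin{equation}\label{eq:orig}
\vect C_\infty=\eta^2J_{\min}(I-K)^{-1}\vect R .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:Z}, the limit $\diag(C_\infty,1)$ is a fixed point of $\cL$. So
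$C_\infty=\cK(C_\infty)+\eta^2Q$ by \eqref{eq:diag}, which together with
\eqref{eq:mse} gives \eqref{eq:ss}. The last hypothesis says that
$Q=J_{\min}R$.
\end{proof}

Theorem~\ref{th:ms} is \cite[Theorem 2]{TYR} without its hypothesis
$\eta<2/\lambda_{\max}(R)$ and without any decorrelation of the residual from
the input. Formula \eqref{eq:orig} is \cite[Theorem 3]{TYR}. The decorrelation
hypothesis is worded there for $e_n^*$, but it enters the recursion as
$Q=J_{\min}R$. The first example below shows that it has to be read in this
way.

\section{Examples and consequences}

Nothing in this section is needed for the proofs above.

\paragraph{The squared residual.}
Take $r=1$, $\psi=0$ and nondegenerate Gaussian inputs. Let $\nu_n=s_nx_n$,
where the $s_n$ are independent fair signs, independent of the inputs. Then
$e_n^*=\nu_n$ has zero mean and is uncorrelated with every bounded function of
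the inputs. For $0<\eta<2$, we have $K=E((1-\eta x_n^2)^2)<1$. However,
$Q=E(x_n^4)>(E(x_n^2))^2=J_{\min}R$. Thus \eqref{eq:ss} holds and
\eqref{eq:orig} fails.

\paragraph{The transient model.}
The matrices $\widehat C_n:=\cK^n(C_0)+S_n$ solve
$\widehat C_{n+1}=\cK(\widehat C_n)+\eta^2Q$ with $\widehat C_0=C_0$. For
$Q=J_{\min}R$, this is the approximate recursion of \cite{TYR}. Take the trace
of the upper left block of \eqref{eq:key} against $R$, and then the infimum
over $\varepsilon$. For every $n$ and $\eta$, this gives
\[
\big|E(e_n^2)-J_{\min}-\tr(R\widehat C_n)\big|
\le2\sqrt{\tr\big(R\,\cK^n(m_0m_0\T)\big)\,\tr(RS_n)} ,
\]
a bound of the bias--variance type found in \cite{BM,Jain}. The model learning
curve is therefore exact if $m_0=0$, and its error decays geometrically if $K$
is stable.

\paragraph{A step-size range for every dictionary.}
The classical range $0<\eta<2$ for regressors of norm at most one applies
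here. Indeed, $\|x_n\|^2=\boldsymbol\kappa_n\T G^{-1}\boldsymbol\kappa_n$ is
the squared norm of the projection of the unit vector $\kappa(\cdot,u_n)$ onto
$\mathcal M$, so $\|x_n\|\le1$. For $0<\eta<2$, it follows that
\[
E(A_n^2)\preceq I-\eta(2-\eta)R\preceq\theta I,\qquad
\theta:=1-\eta(2-\eta)\lambda_{\min}(R)<1 .
\]
Expanding $(A_n\otimes I\mp I\otimes A_n)^2\succeq0$ and taking expectations
gives $\pm K\preceq\theta I$. Hence $K$ is stable, whatever the dictionary and
the kernel parameter.

\section{Conclusion}

We proved the stability and steady-state theorems of \cite{TYR} without
approximation. The proof rests on two facts: the moment map is explicit on
block-diagonal matrices, and it preserves the semidefinite order. One
inequality at time zero then covers every initial condition. The same
inequality bounds the error of the transient model.

\end{document}
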